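# The tail index and the cross-extremogram of a bivariate GARCH(1,1) process with weak spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple two GARCH(1,1) processes by volatility spillovers of size $\varepsilon$ in both directions and let $\varepsilon\to0$. The diagonal parameters are positive, and the innovations have a density and a moment of order larger than the tail indices. If the uncoupled processes have the same tail index $2s$, coupling lowers it asymptotically by an explicit multiple of $\varepsilon^{\min(s,2)}$, so there is a transition at tail index 4. In this case we also derive a first-order formula, uniform in the lag, for the cross-extremogram of the volatilities and of the absolute returns. For an exchangeable model the cross-extremogram has size $\varepsilon^s\log(1/\varepsilon)$. On the lag scale $\log(1/\varepsilon)$ its limit is piecewise linear, with one downward jump that has a Gaussian window. If the uncoupled tail indices are fixed and different, the cross-extremogram at lag zero has a positive limit.

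## 1. Weak spillovers and the cross-extremogram

This paper asks how extremal dependence between two GARCH(1,1) processes arises when a small spillover is switched on. Throughout, $i\in\{1,2\}$ and $j=3-i$. We consider $X_{i,t}=\sigma_{i,t}Z_{i,t}$, where $\mathbf Z_t=(Z_{1,t},Z_{2,t})'$, $t\in\mathbb Z$, are iid and
$$
\sigma_{i,t+1}^2=\alpha_{0i}+\alpha_{ii}X_{i,t}^2+\beta_{ii}\sigma_{i,t}^2+\varepsilon\,(\alpha_{ij}X_{j,t}^2+\beta_{ij}\sigma_{j,t}^2).
$$
Put $a_{i,t}=\alpha_{ii}Z_{i,t}^2+\beta_{ii}$ and $b_{i,t}=\alpha_{ij}Z_{j,t}^2+\beta_{ij}$. Then $\mathbf W_t=(\sigma_{1,t}^2,\sigma_{2,t}^2)'$ solves
$$
\mathbf W_{t+1}=\mathbf A_t\mathbf W_t+\begin{pmatrix}\alpha_{01}\\ \alpha_{02}\end{pmatrix},\qquad 
\mathbf A_t=\begin{pmatrix}a_{1,t}&\varepsilon b_{1,t}\\ \varepsilon b_{2,t}&a_{2,t}\end{pmatrix}.\tag{1.1}
$$

The extremogram is due to Davis and Mikosch [8]. We use its quantile version. Let $U_{k,t}$ stand either for $\sigma_{k,t}$, $k=1,2$, or for $|X_{k,t}|$, $k=1,2$, and let $F_k$ be its distribution function. Define
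$$
\rho_{kl}(h)=\lim_{x\to\infty}\mathbb P\big(U_{l,h}>F_l^{\leftarrow}(1-1/x)\mid U_{k,0}>F_k^{\leftarrow}(1-1/x)\big),\qquad h\ge0 .
$$
The results below hold for both choices of $U$. The limit $x\to\infty$ is always taken before $\varepsilon\to0$.

For fixed $\varepsilon>0$, the theory of Kesten [14] gives both components a common tail index; see Stărică [17] and Matsui and Mikosch [15]. The latter authors bound the cross-extremogram of the volatilities by an exponential function of the lag. Most of their simulations use identical diagonal parameters and small off-diagonal ones, and they report that extremal dependence reacts strongly to small changes of the parameters. This observation is the source of our question.

Later work has dealt with the degenerate matrices. In the diagonal case, Mentemeier and Wintenberger [16] and Damek [4] studied asymptotic independence of the components, and Damek and Mentemeier [7] obtained joint tail asymptotics. In the triangular case, Damek et al. [6] treated different diagonal tail indices, and Damek and Matsui [5] showed that equal indices produce a logarithmic factor in the tail. In all these results the law of the matrix is fixed. We know of no earlier result on Kesten's index or the cross-extremogram as a positive matrix approaches a diagonal one.

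That limit has been studied for the top Lyapunov exponent. Derrida and Hilhorst [9] predicted a fractional power of $\varepsilon$, and Genovese et al. [10] proved this for a class of distributions. Havret [13] derived the regular terms of the expansion, and Giacomin and Greenblatt [11] treated equal diagonal Lyapunov exponents. We borrow from this literature the rescaling of the ratio of the coordinates, which leads to a perpetuity. The tail index, however, depends on exceptionally large products. When the diagonal tail indices agree, both coordinate axes attract these products, and their relative weight has to be found together with the index.

Section 2 contains the tools. Theorem 3.1 gives the tail index and Theorem 4.1 the cross-extremogram, both for equal or nearly equal diagonal tail indices. Section 5 works out the lag profiles and applies them to the examples in [15].

## 2. Some preliminaries

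### 2.1. Conditions and constants

We drop the time index for generic variables. The following condition is assumed throughout.

**(A)** $\mathbf Z$ has a Lebesgue density, mean zero and unit variances. The parameters $\alpha_{0i},\alpha_{ii},\beta_{ii}$ are positive. The parameters $\alpha_{ij},\beta_{ij}$ are non-negative, with $\alpha_{ij}+\beta_{ij}>0$. There are $s_i>0$ with $\mathbb E a_i^{s_i}=1$, and $\mathbb E|\mathbf Z|^{2p}<\infty$ for some $p>\max(s_1,s_2)$.

For $\varepsilon=0$, the return $X_{i,t}$ has tail index $2s_i$; see Goldie [12]. Our main case is $s_1=s_2$ with fixed parameters. The proofs allow a little more.

**(R)** For some $s\in(0,p)$ and $\omega=\varepsilon^{\min(s,2)}$, the parameters $\alpha_{ii},\beta_{ii}$ are within $O(\omega)$ of positive limits, and $s_i=s-\delta_i\omega+o(\omega)$ for real numbers $\delta_1,\delta_2$.

Fixed parameters with $s_1=s_2$ satisfy (R) with $\delta_1=\delta_2=0$. Until the end of Section 2.3 we also allow fixed parameters with $s:=s_1<s_2$. The intercepts $\alpha_{0i}$ enter none of our estimates and may depend on $\varepsilon$ in any way. Estimates are meant for small $\varepsilon$, and $c,C$ denote positive constants independent of $\varepsilon$.

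The next quantities are evaluated at the limiting parameters. When $\mathbb Ea_i^s=1$, put
$$
\begin{aligned}
m_i&=\mathbb E[a_i^s\log a_i],& \nu_i&=\mathbb E[a_i^s\log^2a_i]-m_i^2,\\
\lambda_i&=-\mathbb E\log a_i,& \Delta_i&=\mathbb E[a_i^s\log(a_i/a_j)].
\end{aligned}
$$
All four are positive by Jensen's inequality, because neither $a_i$ nor $a_1/a_2$ is constant.

Suppose $\mathbb Ea_j^s=1$. Since $\Delta_j>0$, there is a unique law on $[0,\infty)$ such that a variable $Y_i$ with this law, independent of $\mathbf Z$, satisfies
$$
\mathbb E\varphi(Y_i)=\mathbb E\Big[a_j^s\,\varphi\Big(\frac{a_iY_i+b_i}{a_j}\Big)\Big]\tag{2.1}
$$
for all bounded measurable $\varphi$. It is the law of a perpetuity under the measure $a_j^s\,d\mathbb P$; see [3, Chapter 2]. The same perpetuity is used in [5].

We have $Y_i>0$ a.s. The series for $Y_i$ shows that $\mathbb EY_i^\theta<\infty$ whenever $0<\theta\le s$ and $\mathbb E[a_i^\theta a_j^{s-\theta}]<1$. By Hölder's inequality this covers every $\theta<s$. Therefore
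$$
\gamma_i=\mathbb E\big[(a_iY_i+b_i)^s-(a_iY_i)^s\big]\in(0,\infty).
$$
This expression has the form of Goldie's tail constant [12]. For $s>1$ and $\mathbb Ea_i^s=1$ we also put
$$
q_i=s\,\mathbb E[a_i^{s-1}b_i]\,\mathbb EY_j=\frac{s\,\mathbb E[a_i^{s-1}b_1]\,\mathbb E[a_i^{s-1}b_2]}{1-\mathbb E[a_i^{s-1}a_j]} .
$$

### 2.2. The standardized spectral vector

Let $\chi(\theta)=\lim_n(\mathbb E\|\mathbf A_n\cdots\mathbf A_1\|^\theta)^{1/n}$. We use Kesten's theorem [14] in the following form; see [3, Section 4.4] and the proof of Proposition 3.2 in [15]. Suppose that:

- $\mathbf A$ has a.s. positive entries and a negative top Lyapunov exponent;
- the logarithms of the spectral radii of the positive matrices in its support generate a dense subgroup of $\mathbb R$;
- $\chi(\kappa)=1$ and $\mathbb E[\|\mathbf A\|^\kappa\log^+\|\mathbf A\|]<\infty$ for some $\kappa>0$.

Then (1.1) has a unique strictly stationary causal solution, and
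$$
\mathbb P(\sigma_{i,0}^2>x)\sim c_i\,x^{-\kappa},\qquad c_i>0 .\tag{2.2}
$$
Combined with Boman and Lindskog [2], the theorem also shows that $x^\kappa\mathbb P(|\mathbf W_0|>x,\ \mathbf W_0/|\mathbf W_0|\in\cdot)$ converges weakly to $c_0\mathbb P(\boldsymbol\Theta\in\cdot)$, for some $c_0>0$ and a random unit vector $\boldsymbol\Theta$.

Measuring each component in units of its own high quantiles turns $\mathbf A_t$ into
$$
\mathbf M_t=\begin{pmatrix}a_{1,t}&\varepsilon_1b_{1,t}\\ \varepsilon_2b_{2,t}&a_{2,t}\end{pmatrix},\qquad \varepsilon_i=\varepsilon\,(c_j/c_i)^{1/\kappa},\qquad \varepsilon_1\varepsilon_2=\varepsilon^2 .
$$
Put $\xi_{k,t}=1$ for the volatilities and $\xi_{k,t}=|Z_{k,t}|^{2\kappa}/\mathbb E|Z_k|^{2\kappa}$ for the absolute returns.

**Lemma 2.1.** *For small $\varepsilon$, relation (2.2) holds with $\kappa\le\min(s_1,s_2)$, and $\kappa\to s$. There is a random vector $\mathbf V\in(0,\infty)^2$, independent of $(\mathbf Z_t)$, such that $\mathbb EV_1^\kappa=\mathbb EV_2^\kappa=1$ and*
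$$
\mathbb Ef(\mathbf M\mathbf V)=\mathbb Ef(\mathbf V)\tag{2.3}
$$
*for every measurable $f\ge0$ that is homogeneous of degree $\kappa$. If $\mathbf V_0=\mathbf V$ and $\mathbf V_{t+1}=\mathbf M_t\mathbf V_t$, then*
$$
\rho_{kl}(h)=\mathbb E\min\big(\xi_{k,0}V_{k,0}^\kappa,\ \xi_{l,h}V_{l,h}^\kappa\big).\tag{2.4}
$$

*Proof.* Fix $\theta\in(0,s)$ and choose $n$ such that $(\mathbb Ea_1^\theta)^n+(\mathbb Ea_2^\theta)^n<1$ at the limiting parameters. By dominated convergence, $\mathbb E\|\mathbf A_n\cdots\mathbf A_1\|^\theta<1$ for small $\varepsilon$. Hence $\chi(\theta)<1$ and the Lyapunov exponent is negative. The diagonal entries give $\chi(\min s_i)\ge1$. As $\log\chi$ is finite and convex on $[0,p]$, there is a root $\kappa\in(\theta,\min s_i]$, and it is the only positive one. Thus $\kappa\to s$.

The spectral radius of $\mathbf A$ increases strictly with $Z_1^2$, so its law has no atoms. This gives the subgroup condition, and Kesten's theorem applies.

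Let $\mathbf S=(\mathbf W_0,\mathbf W_1,U_{k,0}^2,U_{l,h}^2)$. Iterating (1.1) gives $\mathbf S=\mathbf G\mathbf W_0+\mathbf G'$, where the matrix $\mathbf G$ and the vector $\mathbf G'$ are independent of $\mathbf W_0$ and have finite $p$th moments. The multivariate Breiman lemma [1, Proposition A.1] yields
$$
x^\kappa\,\mathbb P(\varphi(\mathbf S)>x)\to c_0\,\mathbb E\varphi(\mathbf G\boldsymbol\Theta)^\kappa
$$
for continuous $\varphi\ge0$ that are homogeneous of degree 1. Put $V_i=(c_0/c_i)^{1/\kappa}\Theta_i$.

Comparing functions of $\mathbf W_0$ and of $\mathbf W_1$ gives (2.3) for continuous $f$. This is an identity between two finite measures on the sphere, so it extends to measurable $f$. The choice $f(\mathbf v)=|\mathbf v|^\kappa\mathbf 1(v_1v_2=0)$ shows that $V_1V_2>0$ a.s. Finally, taking for $\varphi$ each of the last two coordinates determines the quantiles asymptotically, and taking their weighted minimum gives (2.4). $\square$

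In particular, the returns have tail index $2\kappa$. By (2.3), the expectation of a function of $(\mathbf V_t,\mathbf Z_t,\mathbf Z_{t+1},\dots)$ that is $\kappa$-homogeneous in $\mathbf V_t$ does not depend on $t$. So (2.4) also holds if the recursion is started from $\mathbf V$ at a negative time.

### 2.3. The ratio of the components

Define the probability measures $d\mathbb P^j=V_j^\kappa\,d\mathbb P$ and the rescaled ratios
$$
R_i=\frac{V_i}{\varepsilon_iV_j},\qquad R_1R_2=\varepsilon^{-2}.
$$
Writing $R_{i,t}$ for the ratio formed from $\mathbf V_t$, we have
$$
V_{i,t+1}=\varepsilon_iV_{j,t}(a_{i,t}R_{i,t}+b_{i,t})=V_{i,t}(a_{i,t}+\varepsilon^2b_{i,t}R_{j,t}),\tag{2.5}
$$
$$
R_{i,t+1}=\frac{a_{i,t}R_{i,t}+b_{i,t}}{a_{j,t}+\varepsilon^2b_{j,t}R_{i,t}} .\tag{2.6}
$$
Put $D_i=1-\mathbb Ea_i^\kappa$ and $g_i(y)=\mathbb E[(a_iy+b_i)^\kappa-(a_iy)^\kappa]$. Taking $f(\mathbf v)=v_i^\kappa$ in (2.3) gives the *balance equations*
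$$
D_i=\varepsilon_i^\kappa\,\mathbb E^jg_i(R_i)=\mathbb E^i\big[(a_i+\varepsilon^2b_iR_j)^\kappa-a_i^\kappa\big].\tag{2.7}
$$
By (2.5), the two expressions on the right remain equal when restricted to an event determined by $\mathbf V$.

As $\varepsilon\to0$, $g_i$ converges locally uniformly on $[0,\infty)$ to a positive continuous function, whose mean at $Y_i$ is $\gamma_i$. Subadditivity for $\kappa\le1$ and the mean value theorem for $\kappa>1$ give
$$
g_i(y)\le C\big(1+y^{(\kappa-1)^+}\big).\tag{2.8}
$$
If $s_i\to s$, the mean value theorem also gives
$$
D_i=(m_i+o(1))(s_i-\kappa).\tag{2.9}
$$

**Lemma 2.2.** *If $s_j\to s$ and $R_i$ is tight under $\mathbb P^j$ as $\varepsilon\to0$, then $R_i$ converges in law to $Y_i$ under $\mathbb P^j$.*

*Proof.* For bounded continuous $\varphi$, relation (2.3) reads
$$
\mathbb E^j\varphi(R_i)=\mathbb E^j\Big[(a_j+\varepsilon^2b_jR_i)^\kappa\,\varphi\Big(\frac{a_iR_i+b_i}{a_j+\varepsilon^2b_jR_i}\Big)\Big].
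$$
By (2.7), replacing the first factor by $a_j^\kappa$ costs at most $\|\varphi\|_\infty D_j\to0$. Hence every weak limit solves (2.1). $\square$

### 2.4. A moment inequality

The next lemma shows that the spectral vector stays close to the two axes. It requires no knowledge of $\varepsilon_1/\varepsilon_2$.

**Lemma 2.3.** *Assume (R) and let $I\subset(0,s)$ be compact. Uniformly in $\theta_1,\theta_2\in I$ and $w_1,w_2>0$,*
$$
\mathbb E\min\big(w_1V_2^\kappa R_1^{\theta_1},\ w_2V_1^\kappa R_2^{\theta_2}\big)\le C(w_1+w_2).
$$

*Proof.* Regard $R_i$ as a function of $\mathbf v$. Put
$$
f_i(\mathbf v)=w_iv_j^\kappa R_i^{\theta_i}=w_i\varepsilon_i^{-\theta_i}v_i^{\theta_i}v_j^{\kappa-\theta_i},\qquad f=f_1\wedge f_2 .
$$
Then $\mathbb Ef(\mathbf V)<\infty$ and
$$
\mathbb Ef_i(\mathbf M\mathbf v)=f_i(\mathbf v)\,\mathbb E\big[(a_i+b_i/R_i)^{\theta_i}(a_j+b_j/R_j)^{\kappa-\theta_i}\big].
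$$
At the limiting parameters, Hölder's inequality is strict and gives $\sup_{\theta\in I}\mathbb E[a_i^\theta a_j^{s-\theta}]<1$. So there are $K_0\ge1$ and $\zeta<1$ such that $\mathbb Ef_i(\mathbf M\mathbf v)\le\zeta f_i(\mathbf v)$ for both $i$ whenever $R_1\wedge R_2\ge K_0$. For such $\mathbf v$ it follows that $\mathbb Ef(\mathbf M\mathbf v)\le\zeta f(\mathbf v)$.

If $R_i<K_0$, then $R_j\ge1$ for small $\varepsilon$, and
$$
\mathbb Ef(\mathbf M\mathbf v)\le\mathbb Ef_i(\mathbf M\mathbf v)\le w_iv_j^\kappa\,\mathbb E\big[(a_iK_0+b_i)^{\theta_i}(a_j+b_j)^{\kappa-\theta_i}\big]\le Cw_iv_j^\kappa .
$$
Now (2.3) gives $\mathbb Ef(\mathbf V)\le\zeta\,\mathbb Ef(\mathbf V)+C(w_1+w_2)$. $\square$

Write $L=\log(1/\varepsilon)$ and $L_i=\log(1/\varepsilon_i)$.

**Lemma 2.4.** *Under (R), the following hold for $i=1,2$.*

*(i) $|s-\kappa|+D_i+\varepsilon_i^\kappa\le C\omega$. Moreover, $cL\le L_i\le2L$, $\varepsilon^\kappa\sim\varepsilon^s$ and $\varepsilon_i^\kappa\sim\varepsilon_i^s$.*

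*(ii) There is $\eta>0$ such that $\varepsilon_i^\kappa\,\mathbb E^j[g_i(R_i);R_1\wedge R_2>K]\le CK^{-\eta}\omega$ for all $K\ge1$.*

*(iii) For each $\theta\in(0,s)$, $\mathbb E^j\min(R_i^\theta,\omega^{-1/2})\le C$. Consequently $R_i$ converges in law to $Y_i$ under $\mathbb P^j$.*

*Proof.* For any $\theta$,
$$
\varepsilon_i^\kappa V_j^\kappa R_i^\theta=\varepsilon^{2(\kappa-\theta)}V_i^\kappa R_j^{\kappa-\theta}.\tag{2.10}
$$
Suppose that $\eta\ge0$ and that $\theta+\eta$ and $\kappa-\theta+\eta$ stay in a compact subset of $(0,s)$. Lemma 2.3, with $w_i=\varepsilon_i^\kappa$ and $w_j=\varepsilon^{2(\kappa-\theta)}$, then gives
$$
\varepsilon_i^\kappa\,\mathbb E^j\big[R_i^\theta(R_1\wedge R_2)^\eta\big]\le C\big(\varepsilon_i^\kappa+\varepsilon^{2(\kappa-\theta)}\big).\tag{2.11}
$$
Let $\theta_*=\max(\kappa/2,\kappa-1)$. Then $2(\kappa-\theta_*)=\kappa\wedge2$, and $g_i(y)\le C(1+y^{\theta_*})$ by (2.8). So (2.7) and (2.11) with $\eta=0$ yield
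$$
D_i\le C(\varepsilon_i^\kappa+\varepsilon^{\kappa\wedge2}),\qquad i=1,2 .
$$

(i) For each $\varepsilon$, choose the labels so that $\varepsilon_i\ge\varepsilon\ge\varepsilon_j$. Then $D_j\le C\varepsilon^{\kappa\wedge2}$, and (2.9) and (R) give $|s-\kappa|\le C(\varepsilon^{\kappa\wedge2}+\omega)$. Hence $|s-\kappa|L\to0$ and $\varepsilon^\kappa\sim\varepsilon^s$. It follows that $|s-\kappa|\le C\omega$, and then $D_1,D_2\le C\omega$ by (2.9).

Since $\varepsilon_i\ge\varepsilon$, (2.11) with $\theta=\kappa/2$ and $\eta=0$ shows that $\mathbb E^jR_i^{\kappa/2}\le C$. Thus $\mathbb E^jg_i(R_i)\ge c$, and (2.7) gives $\varepsilon_j^\kappa\le\varepsilon_i^\kappa\le C\omega$. The remaining claims follow from $L_1+L_2=2L$.

(ii) Apply (2.11) with $\theta=\theta_*$ and a small fixed $\eta>0$, and use (i).

(iii) Let $\eta_0=(s\wedge2)/4$. On $\{R_i\ge1\}$, (2.10) and (i) give
$$
V_i^\kappa R_j^{\kappa-\eta_0}=\varepsilon^{2\eta_0}\varepsilon_j^{-\kappa}V_j^\kappa R_i^{\eta_0}\ge c\,\omega^{-1/2}V_j^\kappa .
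$$
Apply Lemma 2.3 with $w_1=w_2=1$, $\theta_i=\theta$ and $\theta_j=\kappa-\eta_0$. The resulting bound implies tightness, so Lemma 2.2 applies. $\square$

## 3. Weakly coupled GARCH(1,1) processes and their tail index

Under (R), put
$$
d_i=\begin{cases}\delta_i,&s<2,\\ \delta_i+q_i/m_i,&s\ge2,\end{cases}\qquad
\Gamma=\begin{cases}\gamma_1\gamma_2/(m_1m_2),&s\le2,\\0,&s>2,\end{cases}
$$
and
$$
\Lambda=\frac{d_1+d_2}2+\sqrt{\Big(\frac{d_1-d_2}2\Big)^2+\Gamma}\,.
$$
We also need the quantities
$$
r_i=\gamma_i\varepsilon_i^s,\qquad\text{which satisfy}\qquad r_1r_2=\gamma_1\gamma_2\,\varepsilon^{2s}.\tag{3.1}
$$

**Theorem 3.1.** *Assume (A) and (R). As $\varepsilon\to0$,*
$$
\kappa=s-\Lambda\omega+o(\omega),\qquad r_i=m_i(\Lambda-d_i)\,\omega+o(\omega).
$$
*If $s\le2$, or if $s>2$ and $d_1>d_2$, the tail constants in (2.2) satisfy*
$$
\frac{c_2}{c_1}\sim\frac{\gamma_2}{m_2(\Lambda-d_2)}\,\varepsilon^{(s-2)^+}.\tag{3.2}
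$$

*Proof.* Let $K\ge1$ be a continuity point of the laws of $Y_1$ and $Y_2$. For small $\varepsilon$, the events $\{R_i\le K\}$, $\{R_j\le K\}$ and $\{R_1\wedge R_2>K\}$ form a partition. We split (2.7) accordingly.

By Lemma 2.4(iii), the first event contributes $\varepsilon_i^s(\gamma_i^K+o(1))$, where
$$
\gamma_i^K=\mathbb E\big[(a_iY_i+b_i)^s-(a_iY_i)^s;\,Y_i\le K\big].
$$
On the second event we use the last expression in (2.7) and obtain
$$
\varepsilon^2\big(s\,\mathbb E[a_i^{s-1}b_i]\,\mathbb E[Y_j;Y_j\le K]+o(1)\big).
$$
Here the difference quotients are dominated by a multiple of $(1+|\mathbf Z|^2)^{p\vee1}$, because $a_i\ge\beta_{ii}$. For $s<2$ this contribution is $o(\omega)$. The third event contributes at most $CK^{-\eta}\omega$ by Lemma 2.4(ii).

Recall that $\varepsilon_i^s=O(\omega)$, and let first $\varepsilon\to0$ and then $K\to\infty$. We get $D_i=r_i+o(\omega)$ for $s<2$, and $D_i=r_i+q_i\omega+o(\omega)$ for $s\ge2$.

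The quantity $x=(s-\kappa)/\omega$ is bounded, and $D_i/\omega=m_i(x-\delta_i)+o(1)$ by (2.9). Hence
$$
r_i/\omega=m_i(x-d_i)+o(1).
$$
By $r_i>0$ and (3.1), every limit point of $x$ satisfies $x\ge\max(d_1,d_2)$ and $(x-d_1)(x-d_2)=\Gamma$. The only such number is $\Lambda$. Finally, $c_2/c_1=(\varepsilon/\varepsilon_2)^\kappa\sim\gamma_2\varepsilon^s/r_2$, and $\Lambda>d_2$ in the stated cases. $\square$

**Remark 3.2.** For fixed parameters with $s_1=s_2=s$, the theorem gives
$$
s-\kappa\sim\sqrt{\frac{\gamma_1\gamma_2}{m_1m_2}}\;\varepsilon^s\quad(s<2),\qquad\quad s-\kappa\sim\max_i\frac{q_i}{m_i}\;\varepsilon^2\quad(s>2).
$$
Up to tail index 4, the two tail constants remain comparable. Above 4 their ratio degenerates whenever $q_1/m_1\ne q_2/m_2$. For $s\le2$, the dependence of $\Lambda$ on $\delta_1,\delta_2$ has the shape of an avoided crossing of two eigenvalues.

The case $s=1$ provides a check. There $\gamma_i=\mathbb Eb_i$ and $1-\mathbb Ea_i=-m_i\delta_i\varepsilon+o(\varepsilon)$. So $\Lambda=0$ means, to first order, that $\mathbb Ea_i<1$ and $(1-\mathbb Ea_1)(1-\mathbb Ea_2)=\varepsilon^2\,\mathbb Eb_1\mathbb Eb_2$. This is the condition for $\mathbb E\mathbf A$ to have spectral radius one.

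Different diagonal indices lead to different behavior.

**Proposition 3.3.** *Assume (A) with fixed parameters and $s=s_1<s_2$. Then*
$$
\rho_{12}(0)\to\mathbb E\min\big(\xi_1,\ \xi_2Y_2^s/\mathbb EY_2^s\big)>0,
$$
*where $\xi_1,\xi_2$ are evaluated at $\kappa=s$. If $s>1$, then also $s-\kappa\sim(q_1/m_1)\,\varepsilon^2$.*

*Proof.* We have $\mathbb E^1R_2^\kappa=\varepsilon_2^{-\kappa}$. By (2.8), $g_2(y)\le\eta y^\kappa+C_\eta$ for every $\eta>0$, so $D_2\le\eta+C_\eta\varepsilon_2^\kappa$. Since $D_2\to1-\mathbb Ea_2^s>0$, we get $\varepsilon_2\ge c$ and $\mathbb E^1R_2^\kappa\le C$.

Lemma 2.2 now shows that $R_2$ converges in law to $Y_2$ under $\mathbb P^1$, and $g_2(R_2)$ is uniformly integrable by (2.8). Relation (2.1) gives $\gamma_2=(1-\mathbb Ea_2^s)\mathbb EY_2^s$, so (2.7) yields $\varepsilon_2^\kappa\to1/\mathbb EY_2^s$. The first claim follows from $\rho_{12}(0)=\mathbb E^1\min(\xi_1,\xi_2\varepsilon_2^\kappa R_2^\kappa)$.

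Let $s>1$. The function $y\mapsto\varepsilon^{-2}\mathbb E[(a_1+\varepsilon^2b_1y)^\kappa-a_1^\kappa]$ converges locally uniformly to $s\,\mathbb E[a_1^{s-1}b_1]\,y$ and is at most $C(y+\varepsilon^{2(\kappa-1)}y^\kappa)$. The bound on $\mathbb E^1R_2^\kappa$ and (2.7) therefore give $D_1\sim q_1\varepsilon^2$. Now use (2.9). $\square$

## 4. The cross-extremogram of weakly coupled processes

Let $\Phi$ denote the standard normal distribution function.

**Theorem 4.1.** *Assume (A) and (R). As $\varepsilon\to0$, uniformly in $h\ge0$,*
$$
\begin{aligned}
\rho_{12}(h)={}&r_1\frac{(L_1-\lambda_2h)^+}{\Delta_1}+r_2\frac{(L_2-m_2h)^+}{\Delta_2}\\
&+r_2\sum_{t=0}^{h-1}\Phi\Big(\frac{L_2-m_1t-m_2(h-t)}{\sqrt{\nu_1t+\nu_2(h-t)}}\Big)+o\big((r_1+r_2)L\big).
\end{aligned}\tag{4.1}
$$
*The formula for $\rho_{21}$ is obtained by exchanging the indices.*

One may think of $r_i$ as the rate at which the build-up of an extreme value passes from component $j$ to component $i$. The first two terms account for passages before time 0, and the third for passages between times 0 and $h$. The proof switches on the off-diagonal entries one at a time. The telescoping is in the spirit of Goldie [12].

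*Proof.* Put $r=r_1+r_2$. By (3.1), $r\ge c\varepsilon^s$.

**Step 1: large lags.** Since $\varepsilon_1,\varepsilon_2\to0$, the first argument in the proof of Lemma 2.1 gives a fixed $n$ with $\limsup_{\varepsilon\to0}\mathbb E\|\mathbf M_n\cdots\mathbf M_1\|^{\kappa/2}<1$. Use $\min(x,y)\le\sqrt{xy}$ in (2.4). For all $k,l$ and $h\ge1$, this gives
$$
\rho_{kl}(h)\le\mathbb E|\mathbf V|^\kappa\;\mathbb E\big[\xi_{k,0}^{1/2}\|\mathbf M_0\|^{\kappa/2}\big]\;\mathbb E\|\mathbf M_{h-1}\cdots\mathbf M_1\|^{\kappa/2}\le Ce^{-ch}.\tag{4.2}
$$
Fix a large constant $H$. For $h>HL$, the left side of (4.1) is at most $\varepsilon^s$, the first two terms on the right vanish, and the sum is at most $h\,\Phi(-c\sqrt h)\le C$. So (4.1) holds for these lags. From now on $h\le HL$.

**Step 2: telescoping.** Start $(\mathbf V_t)$ at time $-N$, where $N=\lceil HL\rceil$. Put $h_1=0$, $h_2=h$ and
$$
T_{i,t}=\xi_{i,h_i}\Big(V_{i,t}\prod_{u=t}^{h_i-1}a_{i,u}\Big)^\kappa,\qquad -N\le t\le h_i .
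$$
For $t>0$ let $T_{1,t}=T_{1,0}$. Both sequences are non-decreasing in $t$, and $\rho_{12}(h)=\mathbb E[T_{1,h}\wedge T_{2,h}]$.

The expectation $\mathbb E(a_1a_2)^{\kappa/2}$ has a limit below 1. By independence and the Cauchy–Schwarz inequality, for large $H$,
$$
\mathbb E[T_{1,-N}\wedge T_{2,-N}]\le\mathbb E\sqrt{T_{1,-N}T_{2,-N}}\le\big(\mathbb E(a_1a_2)^{\kappa/2}\big)^N\le\varepsilon^s .
$$
Therefore
$$
\rho_{12}(h)=\sum_{i=1}^2\sum_{t=-N}^{h_i-1}\mathbb EJ_{i,t}+O(r),\tag{4.3}
$$
where
$$
\begin{aligned}
J_{1,t}&=T_{1,t+1}\wedge T_{2,t}-T_{1,t}\wedge T_{2,t},\\
J_{2,t}&=T_{1,t+1}\wedge T_{2,t+1}-T_{1,t+1}\wedge T_{2,t}.
\end{aligned}
$$
The sum has $O(L)$ terms. By (2.5), the increment $I_{i,t}=T_{i,t+1}-T_{i,t}$ equals
$$
I_{i,t}=\varepsilon_i^\kappa V_{j,t}^\kappa\big[(a_{i,t}R_{i,t}+b_{i,t})^\kappa-(a_{i,t}R_{i,t})^\kappa\big]\;\xi_{i,h_i}\prod_{u=t+1}^{h_i-1}a_{i,u}^\kappa .\tag{4.4}
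$$
We have $0\le J_{i,t}\le I_{i,t}$. Since $x\wedge z\ge(x/y)(y\wedge z)$ for $0<x\le y$, we also have
$$
J_{i,t}\le\Big(1-\frac{T_{i,t}}{T_{i,t+1}}\Big)(T_{1,h}\wedge T_{2,h})\le\frac{\kappa\,b_{i,t}}{a_{i,t}R_{i,t}}\,(T_{1,h}\wedge T_{2,h}).\tag{4.5}
$$

**Step 3: large ratios.** Fix $K$ as in the proof of Theorem 3.1. We split the event $\{R_{i,t}>K\}$ in two.

By (4.5), the parts where $a_{i,t}R_{i,t}>L^2b_{i,t}$ contribute $O(\rho_{12}(h)/L)$ in total to (4.3).

For the other parts, fix $\theta',\theta$ with $(s-1)^+<\theta'<\theta<s$. Given $R_{i,t}=y>K$, consider the expectation of the square bracket in (4.4) over $\{a_{i,t}y\le L^2b_{i,t}\}$. By (2.8), it is at most
$$
C\min(y^{\theta'},L^{2\kappa})\le C\big(K^{\theta'-\theta}+L^{2\kappa}\omega^{1/2}\big)\min(y^\theta,\omega^{-1/2}).
$$
The factors after the bracket are independent of $(\mathbf V_t,\mathbf Z_t)$, and their product has mean at most 1. By Lemma 2.4(iii), these parts contribute at most $CrL(K^{\theta'-\theta}+o(1))$, with $C$ independent of $K$.

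**Step 4: a change of measure.** Since $D_iL\to0$, we have, uniformly in $t$ and $h$,
$$
\mathbb E[I_{i,t};R_{i,t}\le K]=\varepsilon_i^\kappa(1-D_i)^{h_i-t-1}\,\mathbb E^j[g_i(R_i);R_i\le K]=\varepsilon_i^s(\gamma_i^K+o(1)).
$$
Take $K$ so large that $\gamma_i^K>0$. Let $Q=Q_{i,t}$ be the probability measure with density proportional to $I_{i,t}\mathbf 1(R_{i,t}\le K)$, and put $\pi_{i,t}=\mathbb E_Q[J_{i,t}/I_{i,t}]\in[0,1]$. Then
$$
\mathbb E[J_{i,t};R_{i,t}\le K]=\varepsilon_i^s(\gamma_i^K+o(1))\,\pi_{i,t}.\tag{4.6}
$$
The quotient $J_{i,t}/I_{i,t}$ equals 1 if $T_{j,t}\ge T_{i,t+1}$, and it equals 0 if $T_{j,t+1}\le T_{i,t}$. So we need the sign of $S$, which denotes either of the variables
$$
\kappa^{-1}\log(T_{j,t}/T_{i,t+1}),\qquad\kappa^{-1}\log(T_{j,t+1}/T_{i,t}).
$$

By (4.4), under $Q$ the innovations $\mathbf Z_u$, $u>t$, are independent of each other and of the past. Their laws are tilted by $a_i^\kappa$ for $t<u<h_i$, tilted by $\xi_i$ for $u=h_i$, and unchanged for $u>h_i$. In particular, $\log\xi_{k,h_k}$ is tight whenever $h_k>t$.

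The $Q$-law of $(R_{i,t},\mathbf Z_t)$ does not depend on $t$ or $h$. It has a density bounded by $C_K(1+|\mathbf z|^2)^p$ with respect to the $\mathbb P^j$-law of $(R_i,\mathbf Z)$. Since $Y_i>0$, both $\log R_{i,t}$ and $\mathbf Z_t$ are tight under $Q$. We write $O_Q(1)$ for terms that are tight as $\varepsilon\to0$, uniformly in $t$ and $h$.

**Step 5: the terms with $t<0$.** By (2.5) and Step 4,
$$
S=L_i+\sum_{u=t+1}^{h_j-1}\log a_{j,u}-\sum_{u=t+1}^{h_i-1}\log a_{i,u}+O_Q(1).
$$
The sums have variance $O(L)$. Computing their means and using Chebyshev's inequality, we find that, up to an error that is uniformly $o(L)$ in $Q$-probability,
$$
S=\begin{cases}L_1-\Delta_1|t|-\lambda_2h,&i=1,\\ L_2-\Delta_2|t|-m_2h,&i=2.\end{cases}
$$
Fix $\eta>0$. Then $\pi_{i,t}\to1$ uniformly where this expression exceeds $\eta L$, and $\pi_{i,t}\to0$ uniformly where it is below $-\eta L$. Only $O(\eta L)$ values of $t$ remain. Taking $H>2/\min(\Delta_1,\Delta_2)$ and letting $\eta\to0$, we obtain
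$$
\sum_{t<0}\pi_{1,t}=\frac{(L_1-\lambda_2h)^+}{\Delta_1}+o(L),\qquad\sum_{t<0}\pi_{2,t}=\frac{(L_2-m_2h)^+}{\Delta_2}+o(L).\tag{4.7}
$$

**Step 6: the terms with $0\le t<h$.** Here $i=2$. There are $O(\sqrt L)$ terms with $\min(t,h-t)\le\sqrt L$, and we may ignore them. It suffices to prove
$$
\pi_{2,t}=\Phi\Big(\frac{L_2-m_1t-m_2(h-t)}{\sqrt{\nu_1t+\nu_2(h-t)}}\Big)+o(1)\tag{4.8}
$$
along every sequence with $\varepsilon\to0$, $t\to\infty$, $h-t\to\infty$ and $h\le HL$.

Put $\widetilde V_t=V_{1,0}\prod_{u=0}^{t-1}a_{1,u}$. Then $\widetilde V_t\le V_{1,t}$ and
$$
\mathbb E\big[V_{1,t}^\kappa-\widetilde V_t^\kappa\big]=1-(1-D_1)^t\to0 .\tag{4.9}
$$
Let $\widetilde{\mathbb P}$ have density proportional to $\widetilde V_t^\kappa$. Under this measure $\mathbf Z_0,\dots,\mathbf Z_{t-1}$ are iid, with law tilted by $a_1^\kappa$.

On the $\sigma$-field generated by $\mathbf V_{-N}$ and the $\mathbf Z_u$ with $u<t$, the measure $Q$ has density $V_{1,t}^\kappa\psi(R_{2,t})$, where
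$$
\psi(y)=\frac{g_2(y)\mathbf 1(y\le K)}{\mathbb E^1[g_2(R_2);R_2\le K]}
$$
is bounded uniformly in $\varepsilon$. By (4.9), $Q$ differs on this $\sigma$-field from $\psi(R_{2,t})\,d\widetilde{\mathbb P}$ by $o(1)$ in total variation, and $\widetilde V_t/V_{1,t}\to1$ in $Q$-probability. The first fact also shows that $\log\xi_{1,0}$ is tight under $Q$. Hence
$$
S=L_2-\sum_{u=0}^{t-1}\log a_{1,u}-\sum_{u=t+1}^{h-1}\log a_{2,u}+O_Q(1),\tag{4.10}
$$
and the two sums are independent under $Q$.

Under the tilt by $a_k^\kappa$, the variable $\log a_k$ has mean $m_k+O(\omega)$, variance $\nu_k+o(1)$ and a bounded third absolute moment. Since $\omega L\to0$, Lyapunov's central limit theorem applies to the second sum under $Q$ and to the first sum under $\widetilde{\mathbb P}$.

It remains to show that the weight $\psi(R_{2,t})$ does not change the latter limit. Fix $n$. By (4.9) at time $t-n$ and Lemma 2.4(iii), $R_{2,t-n}$ converges in law to $Y_2$ under $\widetilde{\mathbb P}$. Iterating (2.6) gives
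$$
R_{2,t}=R_{2,t-n}\prod_{u=t-n}^{t-1}\frac{a_{2,u}}{a_{1,u}}+R^{(n)}+o_{\widetilde{\mathbb P}}(1),
$$
where $R^{(n)}$ depends only on $\mathbf Z_{t-n},\dots,\mathbf Z_{t-1}$. Because $\Delta_1>0$, the first term tends to zero in probability when $\varepsilon\to0$ and then $n\to\infty$.

Deleting the last $n$ terms of the first sum in (4.10) makes it independent of $R^{(n)}$ and does not change its normal limit. So under $\widetilde{\mathbb P}$, the ratio $R_{2,t}$ and the standardized first sum converge jointly to independent limits. The function $\psi$ converges uniformly to a bounded function that is a.s. continuous at $Y_2$ and has mean one there. The first sum therefore has the same normal limit under $Q$.

Thus $S$ is asymptotically normal with mean $L_2-m_1t-m_2(h-t)$ and variance $\nu_1t+\nu_2(h-t)$. Convergence of distribution functions to $\Phi$ is uniform, so (4.8) follows.

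**Step 7: conclusion.** Relations (4.3) and (4.6), together with Step 3, show that $\rho_{12}(h)=O(rL)$. The error $O(\rho_{12}(h)/L)$ is therefore $O(r)$. Insert (4.7) and (4.8) into (4.6), sum over $t$, and let first $\varepsilon\to0$ and then $K\to\infty$. Since $\gamma_i^K\to\gamma_i$, we obtain (4.1). $\square$

**Remark 4.2.** For $h=o(L)$, the theorem gives
$$
\rho_{12}(h)\sim\rho_{21}(h)\sim r_1L_1/\Delta_1+r_2L_2/\Delta_2 .
$$
To first order, these lags show no decay, no asymmetry and no spike at zero, even if the components of $\mathbf Z$ are correlated. In contrast, $\rho_{ii}(0)=1$, and by (4.2) $\rho_{ii}(h)$ decays exponentially, uniformly in $\varepsilon$.

If $\mathbf Z$ and $-\mathbf Z$ have the same law, the result extends to signed returns at lags $h\ge1$. Changing the sign of one $\mathbf Z_t$ leaves all volatilities unchanged, so the upper-tail cross-extremogram of $(X_{1,t},X_{2,t})$ is half that of the absolute returns.

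## 5. Lag profiles and examples

Call the model *exchangeable* if its parameters and the law of $\mathbf Z$ are invariant under exchanging the components. Put
$$
\ell(\tau)=\operatorname{Leb}\{u\in[0,\tau]:m_1u+m_2(\tau-u)<1\}.
$$

**Corollary 5.1.** *Assume (A) and (R). Let $\tau\ge0$, with $\tau\ne1/m_1$ if $m_1=m_2$.*

*(a) If the model is exchangeable, then, omitting the indices of the constants,*
$$
\frac{\rho_{12}(\lfloor\tau L\rfloor)}{\gamma\varepsilon^sL}\to\frac{(1-\lambda\tau)^++(1-m\tau)^+}{\Delta}+\tau\,\mathbf 1(\tau<1/m).
$$
*At the lag $\lfloor L/m+y\sqrt{\nu L/m^3}\rfloor$, $y\in\mathbb R$, the same ratio converges to $(1-\lambda/m)^+/\Delta+\Phi(-y)/m$.*

*(b) If $s\le2$, then*
$$
\frac{\rho_{12}(\lfloor\tau L\rfloor)}{\varepsilon^sL}\to m_1(\Lambda-d_1)\frac{(1-\lambda_2\tau)^+}{\Delta_1}+m_2(\Lambda-d_2)\Big(\frac{(1-m_2\tau)^+}{\Delta_2}+\ell(\tau)\Big).
$$

*(c) If $s>2$ and $d_1>d_2$, then $r_2\sim m_2(d_1-d_2)\varepsilon^2$, $L_2=2L/s+O(1)$, and*
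$$
\frac{\rho_{12}(\lfloor\tau L_2\rfloor)}{r_2L_2}\to\frac{(1-m_2\tau)^+}{\Delta_2}+\ell(\tau),\qquad\frac{\rho_{21}(\lfloor\tau L_2\rfloor)}{r_2L_2}\to\frac{(1-\lambda_1\tau)^+}{\Delta_2}.
$$

*Proof.* If $h/L_2\to\tau$, the sum in (4.1) equals $L_2\ell(\tau)+o(L)$ by bounded convergence. In case (a), symmetry gives $c_1=c_2$ and $\varepsilon_1=\varepsilon_2=\varepsilon$, and all the summands equal $\Phi((L-mh)/\sqrt{\nu h})$. In case (b), Theorem 3.1 gives the $r_i$ and shows that $L_i=L+O(1)$. In case (c) it gives $r_2$ and $L_2$, and (3.1) gives $r_1=O(\varepsilon^{2s-2})=o(r_2)$. $\square$

In case (a) we have $\Delta=m+\lambda-\operatorname{cov}(a_1^s,\log a_2)$, so the initial slope of the profile is $-\operatorname{cov}(a_1^s,\log a_2)/\Delta$. If $Z_1$ and $Z_2$ are independent, the profile is flat on $[0,1/\max(m,\lambda))$. For every exchangeable model it drops by $1/m$ at $\tau=1/m$, within a window of order $\sqrt L$ lags.

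We finally turn to the models in Section 5.2 of [15], with their off-diagonal parameters scaled to zero. Examples (2)–(4), (6) and (9) there have $\alpha_{ii}=0.1$, $\beta_{ii}=0.8$ and standardized bivariate $t_{10}$ innovations. Then $\mathbb Ea_i^2=0.84$ and $\mathbb Ea_i^\theta\to\infty$ as $\theta\uparrow5$. So (A) and (R) hold with $2<s<5$.

Examples (2)–(4) and (6) are exchangeable and fall under (a). In Example (9), $b_1$ is constant and $b_2$ is a multiple of $Z_1^2$. Here $m_1=m_2$ and
$$
\frac{q_1}{q_2}=\frac{\mathbb E[a_1^{s-1}Z_1^2]}{\mathbb E[a_2^{s-1}Z_1^2]}>1,
$$
because $\mathbf Z$ is exchangeable and $\mathbb E[(a_1^{s-1}-a_2^{s-1})(Z_1^2-Z_2^2)]>0$. So (c) applies. At fixed lags the cross-extremogram has the larger order $\varepsilon^2\log(1/\varepsilon)$, the two lag profiles differ, and $c_2/c_1$ has order $\varepsilon^{s-2}$.

**Remark 5.2.** Three points are not settled here.

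- If $s>2$, $d_1=d_2$ and the model is not exchangeable, (4.1) holds, but we only know (3.1) and $r_i=o(\varepsilon^2)$.
- For $s_1<s_2$ and $s_1\le1$, we have not determined the shift of the tail index.
- Our results concern the limit of infinite thresholds, and we make no claim about sample cross-extremograms at a fixed quantile.
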